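# Matching Every Admissible Linear Heuristic: The Complexity of Learning from Solved Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some linear combination of $d$ features is a good admissible heuristic for a planning domain. We determine how hard it is to learn an equally good heuristic from solved instances. We give a learner that competes with every nonnegative admissible linear heuristic $h$, consistent or not. On a new instance, with probability $1-\varepsilon$, A* with the learned function returns an optimal plan and expands at most $1+\varepsilon$ times as many states as with $(1-\eta)h$, whenever the latter search fits a given budget. The features need not approximate the value function. For plans of polynomial length, learning takes quasi-polynomial time when the slack $\eta$ is fixed, and time $\exp(\tilde O(\sqrt d))$ when it is inverse polynomial. Assuming exponential hardness of learning with errors, both exponents are optimal up to factors polylogarithmic in the exponent. A state-by-state version of the guarantee holds for any search algorithm, including in stochastic domains.

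## Introduction

A planner that works repeatedly in one domain accumulates optimal plans, and it should be able to turn them into a better heuristic. Petrik and Zilberstein (2008) proposed doing this with a linear program. The heuristic is a weighted sum of features, the sample plans supply admissibility constraints, and the objective measures the distance to the value function.

Their error bounds assume a complete set of samples and are useful only if the features approximate the value function everywhere. The underlying goal was more ambitious. If the features can express a heuristic that makes optimal search fast, then sample plans should suffice to make it fast. The obstacle is that search effort depends on states off the optimal plans. These states have no labels, and which of them matter depends on the heuristic being learned.

Later work addresses parts of this problem. Sakaue and Oki (2022) and Futuhi and Sturtevant (2025) bound the gap between the training and test performance of a heuristic, but not the cost of finding a good one. Seipp, Pommerening, and Helmert (2015) and Chrestien et al. (2023) propose objectives aimed at search effort. Barral et al. (2026) learn heuristics that are admissible by construction and evaluate their strength empirically. Eden, Indyk, and Xu (2022) study the size of good heuristics and leave the complexity of learning them open. We know of no earlier learner, short of time exponential in $d$, that provably matches the admissible linear heuristics instance by instance.

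We give such a learner and a matching lower bound. Let $D$ bound the length of plans, and let $\lambda=\log(D/\varepsilon)$. Let $\Delta\le1$ bound the relative error of the competing heuristic along optimal plans; $\Delta=1$ requires no accuracy at all. Over the range of parameters specified below, the logarithm of the learning time is

$$E(\lambda)=\min\Big\{\sqrt{d\lambda},\ \ \lambda\sqrt{\Delta/\eta}\,\log d\Big\},\tag{1}$$

up to factors polylogarithmic in $E$ and polynomial factors in the time. The upper bound is unconditional. The lower bound rests on a lattice assumption and applies to every planner, whether or not it uses a heuristic.

The proofs borrow from learning theory. Our first construction adapts the volume argument of Patel and Vempala (2026) for learning polyhedra with a margin; see also Alman, Patel, and Servedio (2026). The second combines Chebyshev polynomials (Klivans and Servedio 2008) with ideas from reliable learning (Kanade and Thaler 2014) and polynomial filtering (Goel et al. 2024). Here both must work on unlabeled, adaptively chosen points, with no bound on the norms of features or weights. Lattice hardness for intersections of halfspaces is due to Klivans and Sherstov (2009) and Tiegel (2024). To match all parameters of Eq. (1) at once, we combine it with the inner-product protocol of Aaronson and Wigderson (2009), used in the manner of Abboud, Rubinstein, and Williams (2017).

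We first define the framework and reduce heuristic learning to a geometric game. We then give two strategies for the game and derive bounds on accuracy and search effort. The lower bound comes last.

## Formal Framework

We minimize costs, so an admissible heuristic is a lower bound. Logarithms have base 2, and $d\ge2$.

**Definition 1.** An *instance* is a finite shortest-path problem, possibly stochastic, with initial state $\sigma$, goal $\tau\ne\sigma$, action costs at least 1, and features $\phi(s)\in\mathbb Q^d$. The optimal expected cost from $s$ is $v^*(s)$, and it is at most a known bound $V\ge2$. A *solved instance* also lists the non-goal states reached by one optimal plan or policy, with their values. These are the *plan states*. A *domain* is a distribution over solved instances.

Let $D$ bound the number of plan states. In a deterministic domain, $D$ also bounds the number of states on any path from $\sigma$ of cost less than $v^*(\sigma)$. Every heuristic has $h(\tau)=0$.

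**Definition 2.** For $0<\Delta\le1$, the class $\mathcal H_\Delta$ consists of the heuristics $h(s)=x\cdot\phi(s)$, $x\in\mathbb R^d$, such that almost surely $h\le v^*$ on all states and $h\ge(1-\Delta)v^*$ on the plan states.

In particular, $\mathcal H_1$ contains every nonnegative admissible linear heuristic. The parameters $\eta,\varepsilon,\rho,\delta$ lie in $(0,1/2]$. Running times count arithmetic operations. *Polynomial* means polynomial in $d$, $D$, $\log V$, the reciprocals of $\Delta,\eta,\varepsilon,\rho,\delta$, the bit length of the data, and the time to expand a state.

To measure effort in a deterministic instance, consider a path $\sigma=s_0,\dots,s_j$ of non-goal states whose prefixes cost $g_0,\dots,g_j$. It is a *witness* for $s_j$ if $g_i+h(s_i)\le v^*(\sigma)$ for all $i$. Let $N^{\le}(h)$ be the set of states with a witness. Define $N^{<}(h)$ in the same way with strict inequalities. The next fact is essentially due to Dechter and Pearl (1985).

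**Proposition 1.** *If $h\le v^*$ on the plan states, then A\* with reopening returns an optimal plan. Under any tie-breaking rule, it expands every state in $N^<(h)$ and none outside $N^\le(h)$.*

*Proof.* Until termination, the open list contains a state of the given plan with its optimal path cost. Hence every selected state has priority at most $v^*(\sigma)$. For $\tau$ this gives optimality. For other states it gives a witness, by induction on the expansions. Along a path with strict inequalities, each $s_i$ in turn is reached with cost at most $g_i$ and is expanded before $\tau$, whose priority is at least $v^*(\sigma)$. □

We count distinct expanded states. Re-expansions can be limited to a quadratic number by the method of Martelli (1977).

We use two standard tools. The first is the *net bound* (Blumer et al. 1989). Suppose a family of sets induces at most $\pi(N)$ subsets on any $N$ points. Given $m\ge8/\nu$ independent samples, the probability that some member of measure above $\nu$ contains no sample is at most $2\pi(2m)2^{-\nu m/2}$. For sets defined by a fixed number of polynomial inequalities of fixed degrees, with $\Gamma$ coefficients in total, Sauer's lemma gives $\pi(N)\le(N+1)^\Gamma$.

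The second tool is that a full-dimensional rational polytope can be sampled uniformly, up to total variation $\zeta$, in time polynomial in its description and $1/\zeta$ (Dyer, Frieze, and Kannan 1991).

## Heuristic Functions from Filters

The first formulation of Petrik and Zilberstein requires $x\cdot\phi(s)\le v^*(s)$ on the sampled plan states. A single feasible $x$ may be weak where the search goes. The maximum over all feasible $x$ is strong everywhere, but it can overestimate on every new plan. This happens, for example, when the vectors $\phi(s)/v^*(s)$ are spread continuously over a sphere. The following game describes what is needed between these extremes.

**Definition 3 (Filtering game).** A finite nonempty set $P\subset\mathbb Q^d$ is given. In each of $W$ rounds, the learner announces a *filter* $F_i$ with $P\subseteq F_i\subseteq\mathbb R^d$. An adversary then chooses $z_i\in F_i$ or passes. A vector $x$ is *valid* if
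$$\max\{0,1-2\Delta\}\le x\cdot p\le1\qquad\forall p\in P.$$
It *wins* round $i$ if $x\cdot z_i\ge1+\eta/2$.

A strategy, which chooses $W$, has *loss* $\rho$ if against every adversary each valid $x$ wins at most $\rho W$ rounds in expectation. It has *size* $\Gamma$ if its filters are defined by polynomial inequalities whose number and degrees do not depend on $P$, with $\Gamma$ coefficients in total.

The learner is never told which rounds were won.

To turn a filter into a heuristic, let $\omega=\min\{\eta,\Delta\}/2$. Take the grid $1,1+\omega,(1+\omega)^2,\dots$, ending at the first value that is at least $V$. For $s\neq\tau$, let $b_F(s)$ be the least grid value $b$ with $\phi(s)/b\in F$, and set

$$h_F(s)=\frac{b_F(s)}{1+\omega}.\tag{2}$$

If there is no such value, set $h_F(s)=V$.

The search algorithm enters through a *probe*. This is any randomized procedure that takes a solved instance and a heuristic and returns a non-goal state. The learning procedure is as follows.

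1. Draw $m$ solved instances. For each plan state $s$, put $\phi(s)/b$ in $P$, where $b$ is the least grid value with $b\ge v^*(s)$.
2. Play the game on $P$. In round $i$, run the probe with $h_{F_i}$ on a fresh instance to obtain $s_i$. Play $z_i=\phi(s_i)/b_{F_i}(s_i)$ for the adversary, or pass if this is undefined.
3. Output $\hat h=h_{F_i}$ for a uniformly random round $i$.

**Lemma 1.** *Suppose the strategy has loss $\rho$ and size $\Gamma$. For some $m=O((\Gamma/\delta)\log(\Gamma D/\delta))$, the following hold over the training and a new instance.*

*(a) With probability at least $1-\delta$, $\hat h\le v^*$ on all plan states.*

*(b) For every $h\in\mathcal H_\Delta$, the state $s$ returned by the probe with $\hat h$ satisfies $\hat h(s)\le(1-\eta)h(s)$ with probability at most $\rho$.*

*Proof.* Say that $F$ *covers* an instance if it contains all the vectors that step 1 would form from it. In that case $b_F(s)\le(1+\omega)v^*(s)$ for each plan state, so $h_F(s)\le v^*(s)$.

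Filters induce at most $(2mD+1)^\Gamma$ covering patterns on $2m$ instances. By the net bound, with probability at least $1-\delta/2$, every filter containing $P$ covers a new instance with probability at least $1-\delta/2$. This proves (a).

For (b), let $h=x\cdot\phi$. Every $p\in P$ satisfies
$$1\ge x\cdot p\ge\frac{1-\Delta}{1+\omega}\ge\max\{0,1-2\Delta\},$$
so $x$ is valid. Suppose $h_{F_i}(s_i)\le(1-\eta)h(s_i)$. Since $h\le V$, the round is not a pass, and
$$x\cdot z_i=\frac{h(s_i)}{(1+\omega)h_{F_i}(s_i)}\ge\frac1{(1+\eta/2)(1-\eta)}\ge1+\frac\eta2 .$$
Thus $x$ wins the round. For a uniformly random round this has probability at most $\rho$. Given $F_i$, the experiment on a new instance has the same distribution as the experiment in round $i$. □

Part (b) concerns the distribution of states produced by $\hat h$ itself. No state-relevance weights have to be chosen in advance.

## Constructing the Filters

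We give two strategies. The first collects random feasible points of many linear programs. Each program guesses a few rounds that the unknown vector won.

**Lemma 2.** *For every integer $1\le t\le d$ there is a strategy of loss $\rho$ and size $\Gamma$, where*
$$\log\Gamma=O\big(t\log(1/\rho)+(d/t)\log(d/\eta)\big).$$
*Its running time is polynomial in $\Gamma$, $|P|$ and the bit length of the points.*

*Proof.* Let $U$ be the span of $P$. All filters will lie in $U$, so we may replace a valid $x$ by its projection on $U$. If $U=\{0\}$, no round can be won. Otherwise define
$$K=\{y\in U:|y\cdot p|\le1\ \ \forall p\in P\}.$$
This is a bounded symmetric polytope with nonempty interior in $U$, and it contains $x$. Normalize volume so that $K$ has volume 1. Set
$$\theta=\eta/(8d),\qquad \nu=\theta^{d/t}<1/4,\qquad W=\lceil2t/\rho\rceil .$$
For a set $J$ of rounds without passes, let
$$K_J=\{y\in K:y\cdot z_j\ge1\ \ \forall j\in J\}.$$

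For every $J$ with $|J|<t$ and $\operatorname{vol}K_J>0$, draw a uniform sample $Y_J$ from $K_J$ as soon as the rounds in $J$ have been played. The sample $Y_\emptyset$ is drawn at the start. Announce
$$F_i=\{z\in U:y\cdot z\le1\text{ for every }y\text{ drawn so far}\}.$$
All sampled points lie in $K$, so $P\subseteq F_i$.

There are at most $(eW/t)^t\le(9/\rho)^t$ sets $J$. By the net bound, samples of size $O(\nu^{-1}(d\log(1/\nu)+t\log(9/\rho)))$ ensure the following with probability at least $1-\rho/2$, allowing for the error of the sampler. Each $Y_J$ meets every open halfspace that holds at least a fraction $\nu$ of $K_J$. These counts give the stated size.

Assume that this event occurs. Since $z_i\in F_i$, for every $J$ sampled before round $i$ we have

$$\operatorname{vol}\{y\in K_J:y\cdot z_i\ge1\}<\nu\operatorname{vol}K_J.\tag{3}$$

We first claim that $|y\cdot z_i|\le2d$ on $K$. Otherwise, by symmetry, some $y_0\in K$ has $y_0\cdot z_i>2d$. Consider the points
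$$\tfrac1{2d}\,y_0+\big(1-\tfrac1{2d}\big)y,\qquad y\in K,\ \ y\cdot z_i\ge0.$$
They lie in $K$ and have inner product above 1 with $z_i$. Their volume is at least $\frac12(1-\frac1{2d})^d\ge\frac14$, which contradicts Eq. (3) for $J=\emptyset$.

Now suppose that $x$ wins round $i$. Every $y\in(1-\theta)x+\theta K$ lies in $K$ and satisfies
$$y\cdot z_i\ge(1-\theta)(1+\eta/2)-2d\theta\ge1+\eta/2-4d\theta=1.$$
Therefore $\operatorname{vol}K_J\ge\theta^d$ whenever $x$ wins all rounds in $J$.

If $x$ won $t$ rounds, applying Eq. (3) to them in order would give $\operatorname{vol}K_J<\nu^t=\theta^d$ for the set $J$ of these rounds. So it wins fewer than $t$. Including the failure event, the expected number of wins is at most $t+\rho W/2\le\rho W$. □

The second strategy imposes the admissibility constraints on a polynomial in the features. Let $T_k$ be the Chebyshev polynomial of degree $k$. It satisfies $|T_k|\le1$ on $[-1,1]$ and increases on $[1,\infty)$.

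**Lemma 3.** *Let $k$ be the least positive integer with $T_k(1+\eta/(2\Delta))^2\ge2/\rho$. There is a strategy of loss $\rho$ and size $\Gamma\le3(d+1)^{4k}$. Its running time is polynomial in $\Gamma$, $|P|$ and the bit length of the points.*

*Proof.* For polynomials $f$ of degree at most $2k$, put $\|f\|^2=\sum_{p\in P}f(p)^2$. Call $z$ *tame* if $|f(z)|\le\|f\|$ for all such $f$.

Let $\Psi(z)$ be the vector of monomials of degree at most $2k$, and let $\Sigma=\sum_p\Psi(p)\Psi(p)^{T}$. Then $z$ is tame exactly when $\Psi(z)$ is in the range of $\Sigma$ and $\Psi(z)^T\Sigma^+\Psi(z)\le1$. Each of these two conditions is a polynomial inequality of degree at most $4k$.

Let $\mathcal C=\{f:f(p)\le1\ \forall p\in P\}$ and $W=|P|$. We follow the regularized leader (Shalev-Shwartz 2012). Omitting passes from the sum, define
$$G_i(f)=\sum_{j\le i}f(z_j)-\tfrac12\|f\|^2 .$$
Let $f_i$ maximize $G_{i-1}$ over $\mathcal C$, and announce
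$$F_i=\{z:z\text{ is tame and }f_i(z)\le1\}.$$
This set contains $P$ and has the stated size. Because the $z_j$ are tame, $G_{i-1}$ is a strictly concave quadratic function of the values of $f$ on $P$. The maximum is therefore attained and can be found by convex quadratic programming.

Write $\Phi_i=\max_{\mathcal C}G_i$, so that $\Phi_0=0$. Optimality of $f_i$ gives $G_{i-1}(f)\le\Phi_{i-1}-\frac12\|f-f_i\|^2$ on $\mathcal C$. Since $z_i\in F_i$,
$$G_i(f)\le\Phi_{i-1}+f_i(z_i)+\|f-f_i\|-\tfrac12\|f-f_i\|^2\le\Phi_{i-1}+\tfrac32 .$$
Hence $\Phi_W\le3W/2$.

For a valid $x$, consider
$$f_x(z)=T_k\Big(1+\frac{x\cdot z-1}{\Delta}\Big)^2 .$$
It is nonnegative everywhere and at most 1 on $P$. Thus $f_x\in\mathcal C$ and $\|f_x\|^2\le W$, which gives $\sum_if_x(z_i)\le2W$. Each win contributes at least $2/\rho$ to this sum, so there are at most $\rho W$ wins. □

For $u\ge1$ we have $T_k(u)\ge\frac12(u+\sqrt{u^2-1})^k$ and $T_k(u)\ge u^k$. These give, respectively,

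$$k=O\big(\sqrt{\Delta/\eta}\,\log(1/\rho)\big)\ \text{ if }\eta\le\Delta,\qquad\quad k\le\Big\lceil\frac{\log(2/\rho)}{2\log(1+\eta/(2\Delta))}\Big\rceil .\tag{4}$$

In Lemma 2, take $t=\min\{d,\lceil\sqrt{d\log(d/\eta)/\log(1/\rho)}\,\rceil\}$, and then use the better of the two strategies. The number of instances, the number of probe calls, the remaining training time, and the time to evaluate $\hat h$ are all at most a polynomial times

$$M(\rho)=\exp\Big(O\big(\min\big\{\sqrt{d\log(d/\eta)\log(1/\rho)},\ \ k\log d\big\}\big)\Big).\tag{5}$$

## Bounds on Accuracy and Search Effort

Different probes give different guarantees. The first applies to any algorithm that consults a heuristic.

**Theorem 1.** *Fix a search algorithm and a bound $B$. In any domain, deterministic or stochastic, one can learn $\hat h$ with the following property. For every $h\in\mathcal H_\Delta$, with probability at least $1-\varepsilon$ over the training and a run on a new instance:*

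1. *$\hat h\le v^*$ on all plan states;*
2. *$\hat h(s)>(1-\eta)h(s)$ at each of the first $B$ non-goal states where the algorithm, guided by $\hat h$, evaluates it.*

*The time and the number of instances are at most $M(\varepsilon/(2B))$ times a polynomial, which also depends on $B$ and on the algorithm's time for $B$ evaluations.*

*Proof.* The probe chooses $j$ uniformly from $\{1,\dots,B\}$ and returns the $j$-th evaluated state, or $\sigma$ if there is none. If claim 2 fails on a run, the probe finds a violating state with probability at least $1/B$. Apply Lemma 1 with $\rho=\varepsilon/(2B)$ and $\delta=\varepsilon/2$. □

Claim 1 makes A* optimal. It does the same for LAO* with exact dynamic programming (Hansen and Zilberstein 2001). In every partially expanded graph, the given optimal policy has estimated cost at most $v^*(\sigma)$, and so does the complete policy that is finally returned. Off the plan, $\hat h$ may overestimate without affecting optimality.

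Theorem 1 also gives an approximation bound of the kind that Petrik and Zilberstein sought. Suppose some admissible linear heuristic has relative error at most $\Delta$ on all states. Then $\hat h>(1-\Delta-\eta)v^*$ on the evaluated states. For any fixed $c>0$, and as long as $\eta\le1/2$, Eq. (4) bounds the relative underestimate by

- $(1+c)\Delta$, in quasi-polynomial time;
- $(1+(B/\varepsilon)^c)\Delta$, in polynomial time.

Neither bound needs discounting, a Lyapunov hierarchy, or complete samples. For comparison, recovering a misspecified linear function with uniform two-sided error from polynomially many queries can require a loss of about $\sqrt d$ (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). Search needs less than uniform accuracy, and so avoids this loss.

In Theorem 1 the budget enters the exponent. For A* it can be removed from there, which matters when even the best heuristic expands exponentially many states.

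**Theorem 2.** *Fix a budget $B$ and let $\eta\le\Delta$. In any deterministic domain, one can learn $\hat h$ with the following property. For every $h\in\mathcal H_\Delta$, with probability at least $1-\varepsilon$ over the training and a new instance:*

1. *A\* with $\hat h$ returns an optimal plan;*
2. *if $|N^<((1-\eta)h)|\le B$, it expands at most $(1+\varepsilon)\,|N^<((1-\eta)h)|$ states.*

*With $\lambda=\log(D/\varepsilon)$, the time and the number of instances are at most a polynomial, also in $B$, times*
$$\exp\Big(O\big(\min\big\{\sqrt{d\lambda\log(d/\eta)},\ \ \lambda\sqrt{\Delta/\eta}\,\log d\big\}\big)\Big).$$

*Proof.* The probe runs Dijkstra's algorithm, discarding any path to $s$ whose cost plus $\hat h(s)$ exceeds $v^*(\sigma)$. A prefix of a witness can always be replaced by a cheaper witness for the same state. So this search enumerates $N^\le(\hat h)$, together with witnesses.

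The probe stops after listing $\min\{|N^\le(\hat h)|,2B\}$ states. It picks one uniformly and returns a uniform state on its witness, or $\sigma$ if the list is empty. Since $\hat h$ is positive on non-goal states, each witness has at most $D$ states.

Write $h'=(1-\eta)h$. Call the outcome *bad* if $|N^<(h')|\le B$ and $|N^\le(\hat h)|>(1+\varepsilon)|N^<(h')|$. In a bad outcome, the list is nonempty and has at least $(1+\varepsilon)|N^<(h')|$ entries. At least a fraction $\varepsilon/2$ of them lie outside $N^<(h')$. The witness of each such entry contains a state $s_i$ with
$$g_i+h'(s_i)\ge v^*(\sigma)\ge g_i+\hat h(s_i).$$
The probe therefore returns a state with $\hat h\le h'$ with probability at least $\varepsilon/(2D)$.

Apply Lemma 1 with $\rho=\varepsilon^2/(4D)$ and $\delta=\varepsilon/2$. A bad outcome has probability at most $2D\rho/\varepsilon=\varepsilon/2$. Proposition 1 gives both claims, and Eqs. (4) and (5) give the cost. □

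Notice that $\hat h$ may break ties in the worst way and its competitor in the best way. The proof also gives two extensions.

First, the slack can be removed when the costs and $h$ are integers. Take $\Delta=1$ and $\eta=1/V$, and use $\lceil\hat h\rceil$ in both the search and the probe. The inequality $\lceil\hat h\rceil<h$ implies $\hat h\le h-1\le(1-\eta)h$. The theorem then holds with $N^\le(h)$ in place of $N^<((1-\eta)h)$.

Second, the competitor may be the maximum of $j$ members of $\mathcal H_\Delta$. By a union bound it suffices to divide $\rho$ by $j$, which adds $\log j$ to $\lambda$.

## Lower Bounds on the Learning Time

We now show that the exponent in Theorem 2 is nearly optimal. Let $q$ be the least prime with $q\ge n^2$, so $q\le2n^2$, and let $\ell=\lceil\log q\rceil$. For a residue modulo $q$, $|\cdot|$ denotes its distance from zero.

A *learning with errors* (LWE) sample with secret $u\in\mathbb F_q^n$ is a pair $(a,a\cdot u+e)$ with $a$ uniform (Regev 2009). We take $e$ to be a rounded Gaussian of standard deviation $q/n$, conditioned on $|e|\le q/16$.

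**Assumption 1.** There is $c>0$ such that, for all large $n$, no circuit of size $2^{cn}$ distinguishes LWE samples with a uniform secret from uniform pairs with advantage $1/5$.

The best known attacks in this regime take time $2^{\Theta(n)}$ (Herold, Kirshanova, and May 2018).

A *hint* for a bit $y$ is a pair $(a,b)$ with $b=a\cdot u+e+y\lfloor q/2\rfloor$. A residue $v$ *supports* the bit $\beta$ if $|b-v-\beta\lfloor q/2\rfloor|\le q/16$. The residue $a\cdot u$ supports $y$, and residues that support different bits are at least $q/4$ apart.

The next lemma detects a wrong bit by tests that are linear in a fixed encoding of $u$. Its parameters trade the number of tests against their dimension and their gap.

**Lemma 4.** *Let $n$ be large, and let $r\le n$, $\kappa\le n\ell$ and $w$ be positive integers with $\kappa w\ge\ell\lceil n/r\rceil$. There is an encoding $x(u)$ by at most $5r\kappa^24^w$ bits, one of them always 1, with the following property. From a hint for $y$ and a bit $\beta$, one can compute linear functions $Q_1,\dots,Q_L$, each in time polynomial in $n$ and the dimension, such that:*

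1. *$0\le Q_j(x(u))\le1$ for all $j$;*
2. *if $\beta\ne y$, then $Q_j(x(u))=0$ for some $j$;*
3. *if $\beta=y$, then $Q_j(x(u))\ge\xi$ for all $j$.*

*Here $L\le2^{6r\ell^2}$ and $\xi=1/(32\ell\kappa^2)$. In addition, one can take $L\le q^2$ when $r=1$, and $\xi=1/2$ when $\kappa=1$.*

*Proof.* Arrange $a$ and $u$ in $r$ rows and $\lceil n/r\rceil$ columns, padding with zeros. Let $A_j$ and $U_j$ be the polynomials of degree below $r$ whose values at $1,\dots,r$ are the $j$-th columns. Then $\Pi=\sum_jA_jU_j$ has degree at most $2r-2$, and $\Pi(1)+\dots+\Pi(r)=a\cdot u$.

For each $\alpha\in\{1,\dots,4r\}$, write the values $U_j(\alpha)$ in binary. Cut the resulting string into $\kappa$ chunks of at most $w$ bits. The encoding $x(u)$ consists of a constant 1 and one indicator for each $\alpha$, each ordered pair of its chunks, and each pair of their possible values.

For $0\le i<\ell$, the residue $2^i\Pi(\alpha)$ is linear in the bits of this string. It is therefore a sum of $\kappa$ residues, each determined by $a$ and one chunk. Represent them in $\{0,\dots,q-1\}$, divide by $q$, and add them as real numbers. The result $S_{\alpha i}\in[0,\kappa)$ satisfies
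$$S_{\alpha i}\equiv2^i\Pi(\alpha)/q\pmod1 .$$

A *claim* consists of a polynomial $\Pi'$ of degree at most $2r-2$ and numbers $S'_{\alpha i}\in[0,\kappa)$ with $S'_{\alpha i}\equiv2^i\Pi'(\alpha)/q\pmod1$. There are $q^{2r-1}\kappa^{4r\ell}\le2^{6r\ell^2}$ claims, and each gives one test. If $\Pi'(1)+\dots+\Pi'(r)$ supports $1-\beta$, the test is
$$Q=\frac1{4r\ell\kappa^2}\sum_{\alpha,i}(S_{\alpha i}-S'_{\alpha i})^2 .$$
Otherwise it is $Q=1$. After expanding the squares, each term depends on at most two chunks for a single $\alpha$. Thus $Q$ is linear in $x(u)$, and its value lies in $[0,1]$.

If $\beta\ne y$, the true claim gives $Q=0$.

If $\beta=y$, every claim supporting $1-\beta$ has $\Pi'\ne\Pi$. The two polynomials then differ at more than $2r$ points $\alpha$. At each such point, $(\Pi(\alpha)-\Pi'(\alpha))/q$ is at distance at least $1/q$ from the integers. Doubling the number doubles this distance as long as it is below $1/4$. Hence $|S_{\alpha i}-S'_{\alpha i}|\ge1/4$ for some $i<\ell$. It follows that $Q\ge(2r/16)/(4r\ell\kappa^2)=\xi$.

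When $r=1$, both polynomials are constants, and they are at least $q/4$ apart if they support different bits. We then keep only $(\alpha,i)=(1,0)$ and use $Q=(S_{10}-S'_{10})^2/\kappa^2$. This leaves $q\kappa\le q^2$ claims.

When $\kappa=1$, there are $q^{2r-1}$ claims, and every function of $\Pi(\alpha)$ is linear in $x(u)$. We then replace the sum of squares by the fraction of points $\alpha$ with $\Pi(\alpha)\ne\Pi'(\alpha)$, which gives $\xi=1/2$. □

A *learning planner* is any algorithm that receives the parameters, complete descriptions of solved instances, and then a new unsolved instance. Its time includes both training and search.

**Theorem 3.** *Under Assumption 1 there is a constant $C$ with the following property. Let $\eta\le\Delta/4$, let $E=E(\log D)$ be sufficiently large, and suppose $D\ge E^5$. Consider the deterministic domains with parameters $d$ and $D$ in which some $h\in\mathcal H_\Delta$ satisfies, on every instance,*
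$$|N^\le((1-\eta)h)|\le2D\qquad\text{and}\qquad h\ge(1-2\Delta)v^*\ \text{ on all states}.$$
*If a learning planner runs in time $T$ and finds an optimal plan with probability at least $1/2$ in every such domain, then*
$$T\,d\,D\ge\exp(E/\log^CE).$$

*Proof.* Write $\lambda=\log D$, and use $\gtrsim$ for inequality up to a factor polylogarithmic in $E$. We may assume $\lambda<E$, since otherwise the factor $D$ gives the conclusion. Then $\lambda<E<d$.

*Parameters.* Let $\ell_0=\lceil3\log E\rceil$, and set
$$r=\max\Big\{1,\Big\lfloor\frac{\lambda}{20\ell_0^2}\Big\rfloor\Big\},\qquad
\kappa_0=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\tfrac{\Delta}{64\ell_0\eta}},\sqrt{\tfrac d{20r}}\Big\}\Big\rfloor\Big\},\qquad
w=\Big\lfloor\log_4\frac d{5r\kappa_0^2}\Big\rfloor .$$
We have $20r\kappa_0^2\le d$, so $w\ge1$. Also $r\gtrsim\lambda$.

We claim that $r\kappa_0w\gtrsim E$. If the second term attains the minimum in $\kappa_0$, then $r\kappa_0\gtrsim\sqrt{d\lambda}\ge E$. Otherwise $r\kappa_0\gtrsim\lambda\sqrt{\Delta/\eta}$. In that case either $r\kappa_0\ge E$, or else $r\kappa_0^2\le E^2$ and
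$$w\ge\max\{1,\log_4d-O(\log E)\}\gtrsim\log d.$$
The claim follows in each case.

Let $n=\lfloor\min\{E,r\kappa_0w\}/(2\ell_0)\rfloor$. Then $n\gtrsim E$ and $\ell\le\ell_0$. If $r>n$, then $\lambda>n$, and the factor $D$ again gives the conclusion. Otherwise $\ell\lceil n/r\rceil\le2\ell n/r\le\kappa_0w$, so Lemma 4 applies with $\kappa=\min\{\kappa_0,n\ell\}$. These choices ensure three conditions:

- The encoding has at most $d$ coordinates. We pad it with zeros.
- $\eta\le\Delta\xi/2$. For $\kappa=1$ this is the hypothesis on $\eta$. For $\kappa\ge2$ it follows from the definition of $\kappa_0$.
- $n\ell L+1\le D$. For $r=1$ the left side is at most $4n^5\ell+1\le E^5$. For $r\ge2$ it is at most $2^{7r\ell^2}\le2^\lambda$.

*The domain.* Fix $u\in\mathbb F_q^n$. To generate an instance, draw a uniform $y\in\mathbb F_q^n$ and write it as $n\ell$ bits. The instance contains one hint under $u$ for each bit. It also contains a *lock*, which consists of $(n\ell)^2$ LWE samples $(a',b')$ with secret $y$. A bit string *opens* the lock if it encodes a vector $y'$ with $|b'-a'\cdot y'|\le q/16$ for all these samples.

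The vector $y$ opens the lock. Any other solution has $|a'\cdot(y-y')|\le q/8$ for every sample. So one exists with probability at most $q^n2^{-(n\ell)^2}$. We condition on there being none.

The search graph is a tree with $n\ell$ stages. In each stage the planner chooses a bit $\beta$ and then walks through a corridor of $L$ states. The corridor has one state for each test of Lemma 4, applied to that stage's hint and $\beta$. All these moves cost 1.

Put $Z=n\ell L$. From each leaf, a final action leads to $\tau$. It costs $Z$ if the chosen bits open the lock and $(1+\Delta)Z$ otherwise. The unique optimal plan spells $y$ and costs $2Z$.

Let $R(s)=2Z-\operatorname{depth}(s)\in[Z,2Z]$. Then $v^*=R$ on the plan and $v^*=R+\Delta Z$ off it. Choose the features so that the weights $x(u)$ give $h(\sigma)=2Z$ and, at a state with test $Q$,

$$h(s)=R(s)\big(1+\Delta(\xi-Q(x(u)))\big).\tag{6}$$

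The features can be computed from the hints without knowing $u$.

On the plan, $Q\ge\xi$, so $(1-\Delta)R\le h\le R$. Off the plan, $(1-\Delta)R\le h\le R+\Delta Z$, because $\xi\le1/2$. Hence $h\in\mathcal H_\Delta$, and $v^*-h\le2\Delta v^*$ everywhere.

Every corridor with a wrong bit contains a state with $Q=0$. At that state,
$$(1-\eta)h(s)\ge(1-\Delta\xi/2)(1+\Delta\xi)R(s)>R(s),$$
so no witness passes through it. Thus $N^\le((1-\eta)h)$ lies within the plan and the corridors that branch directly from it. It has at most $2Z+1\le2D$ states, and the domain meets the hypotheses.

*The reduction.* We may assume $T\le2^n$. Stop the planner after $T$ steps, and call a run successful if its plan opens the lock of the new instance. Consider three experiments.

1. The secret $u$ is uniform, and all instances are generated as above but without the conditioning. At most $T+1$ instances are used, so the success probability is at least $1/2-o(1)$.
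2. In addition, the LWE samples in all hints are replaced by uniform pairs. The training instances are still supplied with the plans that spell their own vectors $y$, and with the values $R$.
3. In addition, the lock of the new instance is replaced by uniform pairs. Some string opens it with probability at most $q^n2^{-(n\ell)^2}$, so the success probability is $o(1)$.

Two consecutive experiments must differ by at least $1/5$. If the first two do, use the challenge samples in the hints and generate all vectors $y$ and all locks directly. If the last two do, use the challenge samples as the new lock. This is possible because the hints are then independent of $y$.

In either case we obtain an LWE distinguisher of size $(TdD)^{O(1)}$. Assumption 1 gives $\log(TdD)=\Omega(n)$, and $n\gtrsim E$. □

Theorem 2, with $B=2D$ and $\varepsilon=1/2$, gives a learning planner for all these domains. When $\eta\ge d^{-O(1)}$, its exponent is $O(E\sqrt{\log E})$. The two theorems therefore establish Eq. (1) for constant $\varepsilon$, $d^{-O(1)}\le\eta\le\Delta/4$ and $D\ge E^5$.

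Two cases with $\Delta=1$ and $D=d^5$ show the range of behavior. For a fixed slack $\eta\le1/4$, the learning time is $\exp((\log d)^{2-o(1)})$. For $\eta=1/d$, it is $\exp(d^{1/2\pm o(1)})$. In the second case, the same reduction rules out polynomial time under the ordinary assumption that LWE has no polynomial-size distinguisher.

Accurate features do not remove the difficulty. Take $\Delta=1/d$ and $\eta=1/d^2$. An admissible heuristic with weights in $\{0,1\}$ is then within relative error $2/d$ of $v^*$ on every state, and it makes A* expand at most twice as many states as the plan contains. Learning to find optimal plans still takes time $\exp(d^{1/2-o(1)})$.

## Conclusion

Solved instances suffice to match any nonnegative admissible linear heuristic, up to a small slack, on almost every new instance that it solves within the budget. This holds with no assumption that the features approximate the value function. The computation required is governed by Eq. (1), which involves the number of features, the plan length, and the ratio of the competitor's error to the slack.

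The results have limits. Optimality holds with high probability over the domain and is not certified for an individual instance. The lower bound is conditional, and it uses inconsistent heuristics, so it says nothing about competing only with consistent ones. It also concerns time alone. Our learners use about as many solved instances as computation steps, and we leave open how far that number can be reduced at the same running time.
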